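# A Converse to the Delta Cover Bound for the Dispersion of Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Poisson point set of intensity $t$ in $[0,1]^d$ and a class of test sets with VC-dimension $k$ and volumes at most $v$. We prove that the probability of an empty test set equals a capacity up to the factor $\sum_{j\le k}(tv)^j/j!$, and that this factor is best possible. For semialgebraic test sets of bounded complexity in fixed dimension we deduce that the best union bound over inner approximations is exact up to logarithmic factors. This leads to a strong law for every semialgebraic family that has members of arbitrarily small positive volume and is closed under translations of the torus or homotheties into the cube: the dispersion of $n$ independent uniform points is almost surely $(\alpha+o(1))\log n/n$, where $\alpha$ is the constant delivered by the best inner approximations. For convex test sets in growing dimension, random points give polynomial tractability if and only if inner approximations prove it.

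## 1 Introduction and Main Results

Let $\mathcal B$ be a class of measurable subsets of $[0,1]^d$, called test sets, and let $\lambda$ be the Lebesgue measure. Following Rote and Tichy [23], the *dispersion* of a finite set $P$ is
$$
\operatorname{disp}(P,\mathcal B)=\sup\{\lambda(B)\mid B\in\mathcal B,\ B\cap P=\emptyset\},
$$
with $\sup\emptyset=0$. A finite family $\Gamma_\delta$ is a *$\delta$-cover* if every test set lies between two of its members whose difference has volume at most $\delta$. Rudolf [24] proved that some set $P$ of $n$ points then satisfies
$$
\operatorname{disp}(P,\mathcal B)\le\frac{\log|\Gamma_\delta|}{n}+\delta. \tag{1}
$$
His proof applies a union bound to random points, and he remarks that it uses only the approximation from inside. Better families of inner sets are also an ingredient of the later bounds for boxes in [1, 18, 19, 26]. We ask how much this method loses. If random points meet all large test sets, is there always a family of inner sets that explains it?

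Let $P_n$ consist of the first $n$ terms of a sequence of independent uniform points, and let $\Pi_t$ be a Poisson point set of intensity $t$ in the cube. Put
$$
p_t(\mathcal B)=\mathbb P(B\cap\Pi_t=\emptyset\text{ for some }B\in\mathcal B),\qquad
\mathcal B_{>\varepsilon}=\{B\in\mathcal B\mid\lambda(B)>\varepsilon\}.
$$
As usual, we assume that the set of tuples from which some test set cuts out a prescribed subtuple is measurable. This is automatic for countable classes and for the classes used in Theorem 3.

An *inner cover* of $\mathcal B$ is a finite family $\Gamma$ of measurable sets such that every test set contains a member of $\Gamma$. The best union bound, and the best dispersion bound it yields, are
$$
U_t(\mathcal B)=\inf_\Gamma\sum_{G\in\Gamma}e^{-t\lambda(G)},\qquad
\operatorname{cov}_{\mathcal B}(n)=\inf\{\varepsilon>0\mid U_n(\mathcal B_{>\varepsilon})\le 1/2\}.
$$
We call the sum the *cost* of $\Gamma$. Clearly $p_t\le U_t$ and $\mathbb P(\operatorname{disp}(P_n,\mathcal B)>\varepsilon)\le U_n(\mathcal B_{>\varepsilon})$. The argument for (1) shows that $\operatorname{cov}_{\mathcal B}(n)\le\log(2|\Gamma_\delta|)/n+\delta$.

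For a finitely supported probability measure $\pi$ on a nonempty class $\mathcal B$ define the *energy*, and from it the *capacity*, by
$$
\mathcal E_t(\pi)=\sum_{A,B}\pi(A)\pi(B)\,e^{t\lambda(A\cap B)},\qquad
\operatorname{cap}_t(\mathcal B)=\sup_\pi\frac1{\mathcal E_t(\pi)}.
$$
Our abstract result says that pairwise intersections essentially determine the probability of a hole.

**Theorem 1.** *Let $\mathcal B\neq\emptyset$ have VC-dimension at most $k$, and let $\lambda(B)\le v$ for all $B\in\mathcal B$. Then, for all $t>0$,*
$$
\operatorname{cap}_t(\mathcal B)\le p_t(\mathcal B)\le\operatorname{cap}_t(\mathcal B)\sum_{j=0}^k\frac{(tv)^j}{j!}. \tag{2}
$$
*For all $k$, $t$ and $v\in(0,1]$, each of the two inequalities is an equality for some such class.*

The sum is at most $(1+tv)^k$, and at most $(etv/k)^k$ if $tv\ge k\ge1$. The classical estimates [4, 16] count the traces of $\mathcal B$ on the whole sample. In (2) only the expected number $tv$ of points in one test set appears, and there is a matching lower bound for each individual class.

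The left inequality is the second moment method. Converses to it are known for random coverings of the circle [15], percolation on trees [20] and Markov chains [3]. Those proofs use an order structure, which is not needed here.

We now return to covers. A set has *complexity at most $s$* if it is a Boolean combination of at most $s$ sets $\{x\in[0,1]^d\mid f(x)>0\}$, with real polynomials $f$ of degree at most $s$.

**Theorem 2.** *There is $C=C(d,s)$ such that, for every nonempty class $\mathcal B$ of sets of complexity at most $s$ and every $t\ge3$,*
$$
p_t(\mathcal B)\le U_t(\mathcal B)\le C\,p_t(\mathcal B)\Big(\log\frac{t}{p_t(\mathcal B)}\Big)^{C}.
$$

For the event that a random set *contains* a member of a family, the union bound locates the threshold up to a logarithmic factor. This is the theorem of Park and Pham [21]; see [25] for bounded VC-dimension. For the event of *missing* a member, which is ours, Gunby, He and Narayanan [13] showed that the analogous statement is false. In Theorem 2 the loss is logarithmic even in the probability. Bounded VC-dimension alone does not suffice for this, see Remark 2.

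A *semialgebraic family* is a class $\{\{x\in[0,1]^d\mid(x,y)\in Z\}\mid y\in Y\}$ with semialgebraic sets $Y$ and $Z$. Its members have bounded complexity, so its VC-dimension is finite. We call $\mathcal B$ *homogeneous* if it is closed under all maps of at least one of the two types
$$
T_xB=(B+x)\bmod 1\qquad\text{or}\qquad T_xB=\tfrac12(B+x),\qquad x\in[0,1]^d. \tag{3}
$$
Examples are periodic boxes, regarded as subsets of $[0,1)^d$. Further examples are the boxes, ellipsoids, simplices or spherical shells contained in the cube, and unions of a bounded number of these.

**Theorem 3.** *Fix $d$. Let $\mathcal B$ be a semialgebraic family of VC-dimension $k$ that has members of arbitrarily small positive volume.*

*(i) There is a continuous nondecreasing function $I\colon(0,\infty)\to[0,\infty)$ such that, for every $c>0$ and $\varepsilon_n=c\log n/n$,*
$$
\mathbb P\big(\operatorname{disp}(P_n,\mathcal B)>\varepsilon_n\big)=n^{-I(c)+o(1)},\qquad
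U_n(\mathcal B_{>\varepsilon_n})=n^{-I(c)+o(1)}.
$$

*(ii) If $\mathcal B$ is also homogeneous, then $\alpha=\sup\{c\mid I(c)=0\}$ lies in $[1,k]$ and, almost surely,*
$$
\lim_{n\to\infty}\frac{n\operatorname{disp}(P_n,\mathcal B)}{\log n}
=\lim_{n\to\infty}\frac{n\operatorname{cov}_{\mathcal B}(n)}{\log n}=\alpha .
$$

Strong laws of this kind are known for particular geometries. The limit is $1$ for intervals [10], for homothetic copies of one convex set [14] and for axis-parallel boxes [9]. Peres and Yang [22] recently treated all convex bodies, where the limit in the plane is $2$. Some of these works give finer asymptotics. Theorem 3 needs no convexity and no case-by-case description of how test sets overlap. As far as we know, even the existence of the limit is new in this generality. Remark 3 shows that every real $\alpha\ge1$ occurs.

The constant in Theorem 2 depends on $d$, so that theorem does not address tractability. For convex test sets there is a weaker converse with explicit dependence on the dimension.

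**Theorem 4.** *Let $\mathcal B$ be any class of convex subsets of $[0,1]^d$. Suppose that, with probability at least $1/2$, the set $P_n$ meets all members of $\mathcal B$. Then $\mathcal B$ has an inner cover by at most $(48dn)^{dn}$ convex sets, each of volume at least $1/(4n)$. In particular, $U_m(\mathcal B)\le1/2$ for $m\ge5dn^2\log(48dn)$.*

Applying this to $\mathcal B_{>\varepsilon}$ gives a converse to the approach to tractability in [24].

**Corollary 1.** *For each $d$ let $\mathcal B^d$ be a class of convex test sets. The least $n$ with $\mathbb P(\operatorname{disp}(P_n,\mathcal B^d)\le\varepsilon)\ge1/2$ is polynomially bounded in $d$ and $\varepsilon^{-1}$ if and only if the least $m$ with $U_m(\mathcal B^d_{>\varepsilon})\le1/2$ is.*

## 2 Auxiliary Results, Proofs and Remarks

Let $\sigma$ be a finitely supported nonnegative measure on the measurable subsets of the cube, with total mass $\|\sigma\|$. For given $t$, we say that $\sigma$ *dominates* $\mathcal B$ if
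$$
\sum_B\sigma(B)\,e^{t\lambda(A\cap B)}\ge1\qquad\text{for all }A\in\mathcal B.
$$
The first lemma consists of two standard arguments from potential theory.

**Lemma 1.** *For every nonempty class, $p_t(\mathcal B)\ge\operatorname{cap}_t(\mathcal B)$. For every $w>\operatorname{cap}_t(\mathcal B)$ there is a dominating measure supported in $\mathcal B$ with mass at most $w$.*

*Proof.* The variables $Z_B=e^{t\lambda(B)}\mathbf 1_{\{B\cap\Pi_t=\emptyset\}}$ satisfy
$$
\mathbb EZ_B=1,\qquad\mathbb EZ_AZ_B=e^{t\lambda(A\cap B)}. \tag{4}
$$
For $Z=\sum_B\pi(B)Z_B$, the Cauchy–Schwarz inequality gives $\mathbb P(Z>0)\ge1/\mathbb EZ^2=1/\mathcal E_t(\pi)$.

Next let $E=1/\operatorname{cap}_t(\mathcal B)\in[1,e^t]$. For small $h>0$ choose $\pi$ with $\mathcal E_t(\pi)\le E+h^2$, and put $u(A)=\sum_B\pi(B)e^{t\lambda(A\cap B)}$. Mixing $\pi$ with the point mass at $A\in\mathcal B$ shows that
$$
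E\le(1-h)^2(E+h^2)+2h\,u(A)+h^2e^t.
$$
Hence $u(A)\ge E-2he^t$ for all $A\in\mathcal B$. For sufficiently small $h$ the measure $\pi/(E-2he^t)$ is as required. ∎

The next lemma is the key step. It uses double sampling with unequal sample sizes, as in [16], but separately inside each set that carries mass.

**Lemma 2.** *Let $\mathcal B$ have VC-dimension at most $k$. Let $\sigma$ dominate $\mathcal B$ and be supported on sets of volume at most $v$, not necessarily in $\mathcal B$. Then*
$$
p_t(\mathcal B)\le\|\sigma\|\sum_{j=0}^k\frac{(tv)^j}{j!}.
$$

*Proof.* Let $r>0$. Let $\Pi'$ be an independent Poisson set of intensity $rt$, and put $Q=\Pi_t\cup\Pi'$. For $B$ in the support of $\sigma$ define
$$
\mathcal T_B=\{A\cap B\cap Q\mid A\in\mathcal B\},\qquad
M_B=\sum_{T\in\mathcal T_B}(1+1/r)^{|T|}\,\mathbf 1_{\{T\cap\Pi_t=\emptyset\}}.
$$
Given $Q$, its points belong to $\Pi'$ independently with probability $r/(1+r)$. Thus $\mathbb E[M_B\mid Q]=|\mathcal T_B|$. By the Sauer–Shelah lemma,
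$$
\mathbb EM_B\le\sum_{j=0}^k\mathbb E\binom{|B\cap Q|}{j}\le\sum_{j=0}^k\frac{((1+r)tv)^j}{j!}.
$$

Now fix a realization of $\Pi_t$ that misses some $A\in\mathcal B$. Then $A\cap B\cap\Pi'$ belongs to $\mathcal T_B$ and is disjoint from $\Pi_t$. Therefore
$$
\mathbb E[M_B\mid\Pi_t]\ge\mathbb E(1+1/r)^{|A\cap B\cap\Pi'|}=e^{t\lambda(A\cap B)}.
$$
Since $\sigma$ dominates $\mathcal B$, we get $\sum_B\sigma(B)\mathbb E[M_B\mid\Pi_t]\ge1$ whenever a test set is empty. Hence $p_t(\mathcal B)\le\sum_B\sigma(B)\mathbb EM_B$. Let $r\to0$. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give (2). The left inequality is an equality for a single test set. For the right one, fix $W$ of volume $v$ and take all sets $W\setminus S$ with $|S|\le k$. This class has VC-dimension $k$ and capacity $e^{-tv}$. It has an empty member exactly when $|W\cap\Pi_t|\le k$. ∎

**Remark 1.** The mass $e^{-t\varepsilon}$, placed on the whole cube, dominates $\mathcal B_{>\varepsilon}$. So Lemma 2 contains the following form of the $\varepsilon$-net theorem:
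$$
p_t(\mathcal B_{>\varepsilon})\le e^{-t\varepsilon}\sum_{j=0}^k\frac{t^j}{j!}\le e^{-t\varepsilon}(1+t)^k. \tag{5}
$$

For Theorem 2 we need $\delta$-covers inside an arbitrary set. The following lemma is essentially known. It rests on Clarkson's sampling technique [7]; see [5] for half-spaces. In the lemma and in the proof of Theorem 2, $C$ denotes constants that depend only on $d$ and $s$.

**Lemma 3.** *Let $W\subseteq[0,1]^d$ have volume at most $v$, and let $\delta>0$. There is a family of at most $C(1+v/\delta)^C$ sets of complexity at most $C$ such that every set $A$ of complexity at most $s$ contains a member $G$ with $\lambda((A\setminus G)\cap W)\le\delta$.*

*Proof.* Identify the polynomials of degree at most $s$ with $\mathbb R^m$. The sets $\{\min_iq_i<0<\max_iq_i\}$, formed from at most $m$ such polynomials, have VC-dimension at most $C$. By the $\varepsilon$-net theorem [4], a set $Q$ of at most $C(1+v/\delta)^2$ points meets each of them whose intersection with $W$ has volume greater than $\delta/s$.

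The hyperplanes $\{f\mid f(x)=0\}$, $x\in Q$, together with the coordinate hyperplanes, divide $\mathbb R^m$ into closed pointed cones. These have at most $2(|Q|+m)^{m-1}$ extreme rays in total. By Carathéodory's theorem, each $f\ne0$ is a positive combination of at most $m$ generators $q_i$ of extreme rays of one cone. Hence
$$
L_f:=\{\min_iq_i>0\}\subseteq\{f>0\}\subseteq\{\max_iq_i>0\}=:R_f.
$$
At no point of $Q$ do two of the $q_i$ have strictly opposite signs. Their zero sets are null sets, so $\lambda((R_f\setminus L_f)\cap W)\le\delta/s$. For $f=0$ put $L_f=R_f=\emptyset$.

If $A$ is a Boolean combination of the sets $\{f_j>0\}$, $j\le s$, take $G=A\setminus\bigcup_j(R_{f_j}\setminus L_{f_j})$. This set is determined by the Boolean function and the chosen rays. This gives the bounds on the number of sets and on their complexity. ∎

*Proof of Theorem 2.* Write $p=p_t(\mathcal B)>0$. Apply Lemma 3 to the whole cube with $\delta=1/t$, and discard unused members. We obtain an inner cover $\Gamma_0$ of $\mathcal B$ with $|\Gamma_0|\le t^C$. Each $G\in\Gamma_0$ lies in some $B_G\in\mathcal B$ with $\lambda(B_G\setminus G)\le1/t$.

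Put $v=t^{-1}\log(|\Gamma_0|/p)$. The members of $\Gamma_0$ of volume greater than $v$ have total cost at most $p$. It remains to cover the class $\Gamma_1$ of the other members, which we may assume to be nonempty.

Since $\lambda(B_G\cap B_{G'})\le\lambda(G\cap G')+2/t$, Lemma 1 gives
$$
\operatorname{cap}_t(\Gamma_1)\le e^2\operatorname{cap}_t(\mathcal B)<8p.
$$
So there is a measure $\sigma$ on $\Gamma_1$ that dominates $\Gamma_1$ and has $\|\sigma\|\le8p$.

For each $W\in\Gamma_1$ apply Lemma 3 again, now for the complexity of the sets in $\Gamma_1$, and intersect the resulting sets with $W$. This gives a family $\mathcal H_W$ of at most $N=C(1+tv)^C$ sets. Every $A\in\Gamma_1$ contains some $H\in\mathcal H_W$ with $\lambda(H)\ge\lambda(A\cap W)-1/t$. For $H\in\mathcal H_W$ put $w(W,H)=\sigma(W)e^{1+t\lambda(H)}$. Then
$$
\sum_{(W,H):\,H\subseteq A}w(W,H)\ge1\quad(A\in\Gamma_1),\qquad
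\sum_{(W,H)}w(W,H)\,e^{-t\lambda(H)}\le8eNp.
$$

Let $\Lambda=\log(3|\Gamma_1|)$, and select the pairs independently with probabilities $1-e^{-\Lambda w(W,H)}$. With probability at least $2/3$ the selected sets $H$ form an inner cover of $\Gamma_1$. With probability at least $1/2$ their cost is at most $16eN\Lambda p$. Both events occur for some selection, so $U_t(\mathcal B)\le p+16eN\Lambda p$. Finally, $tv$ and $\Lambda$ are both at most $C\log(t/p)$. ∎

**Remark 2.** Theorem 2 fails for general classes of VC-dimension $2$. Divide the cube into cells of equal volume, indexed by the points of a projective plane of order $q\ge e^t$. Take the complements of the lines as test sets. By (5), $p_t\le e^{-t/2}(1+t)^2$.

Given a set $G$, count the cells of a random line that meet $G$. This count has mean $\mu\ge(q+1)\lambda(G)$ and variance at most $\mu$. It therefore vanishes with probability at most $1/(1+\mu)\le e^{-t\lambda(G)}$. Hence every inner cover has cost at least $1$.

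To prove that the limit in Theorem 3 exists, we use the following known facts. *Definable* refers to the structure $\mathbb R_{\rm an,exp}$, with real parameters. Definable sets include the semialgebraic sets and the graph of $\exp$, and they are closed under products, Boolean operations and projections.

* **(F1)** Every definable subset of $\mathbb R$ is a finite union of points and intervals [12]. Consequently [11], the number of components is bounded within a definable family, definable functions are Borel, and a definable function on $(0,\varepsilon_0)$ has a limit in $[-\infty,\infty]$ at $0$.
* **(F2)** The volume of the members of a semialgebraic family is a definable function of the parameter [8].
* **(F3)** If $f\ne0$ is a polynomial of degree at most $s$ and $\|f\|$ is the largest modulus of its coefficients, then $\lambda(\{x\in[0,1]^d\mid|f(x)|\le u\})\le C(d,s)(u/\|f\|)^{1/s}$ [6].

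We shall also have to integrate definable functions that are not semialgebraic. An approximate integral suffices. Let $\Omega=[-1/2,1/2]^m$.

**Lemma 4.** *Let $g(u,b)$, with $b\in\Omega$, be a definable function with values in $[0,1]$. There is a definable function $\tilde g(u)\ge0$ such that, for every $\theta\in(0,1)$,*
$$
\tilde g(u)\le\int_\Omega g(u,b)\,db\le C_{g,\theta}\,\tilde g(u)^\theta\qquad\text{for all }u.
$$

*Proof.* For $m=1$ let $\tilde g(u)$ be the supremum of $y|J|$ over all $y\in[0,1]$ and all intervals $J\subseteq\Omega$ on which $g(u,\cdot)\ge y$. This function is definable, and the left inequality is clear. By (F1), each set $\{g(u,\cdot)\ge y\}$ has at most $N$ components, with $N$ independent of $u$ and $y$. Its length is thus at most $\min\{1,N\tilde g(u)/y\}\le(N\tilde g(u)/y)^\theta$. Integration over $y\in(0,1]$ gives the right inequality.

For general $m$, apply this construction to one variable after another. Fubini's theorem and Jensen's inequality give the claim with exponent $\theta^m$, and $\theta\in(0,1)$ is arbitrary. ∎

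In the next proof, a bounded number of definable steps produces both a measure of small energy and a dominating measure. The idea of accepting a small power as loss in exchange for boundedly many rounds comes from distributed covering algorithms [17].

**Lemma 5.** *Let $\mathcal B$ be as in Theorem 3(i). There is a continuous nondecreasing function $I$, with $\max\{0,c-k\}\le I(c)\le c$, that has the following property. Fix $c>0$ and $K\ge2+k/c$, and put*
$$
t=c\,\varepsilon^{-1}\log\varepsilon^{-1},\qquad
\mathcal C_\varepsilon=\{B\in\mathcal B\mid\varepsilon<\lambda(B)\le K\varepsilon\}.
$$
*Then both $p_t(\mathcal B_{>\varepsilon})$ and $\operatorname{cap}_t(\mathcal C_\varepsilon)$ equal $\varepsilon^{I(c)+o(1)}$ as $\varepsilon\to0$.*

*Proof.* Throughout, $\varepsilon$ is sufficiently small.

*Step 1: removing large sets.* By (F1) and (F2), all small positive numbers occur as volumes of test sets. Hence $p_t(\mathcal C_\varepsilon)\ge e^{-t\varepsilon}=\varepsilon^c$. By (5), $p_t(\mathcal B_{>K\varepsilon})\le\varepsilon^{Kc-k-o(1)}\le\varepsilon^c$. Together with Theorem 1, this shows that $p_t(\mathcal B_{>\varepsilon})$, $p_t(\mathcal C_\varepsilon)$ and $\operatorname{cap}_t(\mathcal C_\varepsilon)$ agree up to factors $\varepsilon^{o(1)}$.

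*Step 2: parameters.* The test sets are one fixed Boolean combination of sets $\{f_j>0\}$, $j\le s$, where the $f_j$ have degree at most $s$ and depend on the parameter. Multiply each $f_j$ by a positive number so that $\|f_j\|=1/4$. If $f_j=0$, replace it by the constant $-1/4$.

For a vector $b\in\Omega$ listing the coefficients of $s$ polynomials, let $B(b)$ be the corresponding Boolean combination. Then $\mathcal C_\varepsilon=\{B(a)\mid a\in A_\varepsilon\}$, where the set $A_\varepsilon$ of normalized vectors depends definably on $\varepsilon$.

Let $\rho=\varepsilon^{2s}$, and let $S_0\subseteq\Omega$ be the open $\rho$-neighbourhood of $A_\varepsilon$ in the maximum norm. Choose a measurable map $\varphi\colon S_0\to A_\varepsilon$ with finite range and $\|\varphi(b)-b\|_\infty\le2\rho$. By (F3),
$$
\lambda(B(a)\triangle B(b))=O(\varepsilon^2)\le\min\{\varepsilon,1/t\}
\qquad\text{if }a\in A_\varepsilon,\ \|a-b\|_\infty\le2\rho. \tag{6}
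$$
Put $L=c(K+1)$ and
$$
\kappa(a,b)=\varepsilon^L\exp\big(t\lambda(B(a)\cap B(b))\big).
$$
This kernel is definable in $(\varepsilon,a,b)$, and $\varepsilon^L\le\kappa\le1$ on $S_0\times S_0$.

*Step 3: peeling.* Fix $\eta>0$ and an integer $J>(L+2sm)/\eta$. Given $S_i$, put $V_i(a)=\int_{S_i}\kappa(a,b)\,db$ for $a\in S_0$. Let $\tilde V_i$ be its approximation from Lemma 4, with $u=(\varepsilon,a)$, and define
$$
S_{i+1}=\{a\in S_i\mid\tilde V_i(a)\le\varepsilon^{(i+1)\eta}\}.
$$
By induction, $S_0,\dots,S_J$ depend definably on $\varepsilon$. Since $V_0\le1$ and $V_i\le V_{i-1}$, Lemma 4 gives, uniformly in $a$,
$$
V_i\le\varepsilon^{i\eta-o(1)}\ \text{ on }S_i,\qquad
V_i>\varepsilon^{(i+1)\eta}\ \text{ on }S_i\setminus S_{i+1}. \tag{7}
$$
Write $|S_i|$ for the volume of $S_i$. As $V_J\ge\varepsilon^L|S_J|$, the choice of $J$ gives $|S_J|<\rho^m$. Hence every $a\in A_\varepsilon$ is within distance $\rho$ of a point $a'\in S_i\setminus S_{i+1}$ for some $i<J$.

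*Step 4: comparison.* Put $R=\max_{i<J}\varepsilon^{L-i\eta}|S_i|$. Take a maximizing $i$, and consider the image of the uniform distribution on $S_i$ under $b\mapsto B(\varphi(b))$. By (6) and (7), its energy is at most $\varepsilon^{-o(1)}/R$.

Next consider the image, under the same map, of the measure with density
$$
e^2\sum_{i<J}\varepsilon^{L-(i+1)\eta}\,\mathbf 1_{S_i}.
$$
It dominates $\mathcal C_\varepsilon$. To see this, replace $a$ by $a'$ and $\varphi(b)$ by $b$, which by (6) changes the kernel by a factor of at most $e^2$, and apply the second part of (7). Its mass is at most $e^2J\varepsilon^{-\eta}R$. Lemmas 1 and 2 now yield
$$
\varepsilon^{o(1)}R\le p_t(\mathcal C_\varepsilon)\le\varepsilon^{-\eta-o(1)}R. \tag{8}
$$

*Step 5: the limit.* Let $\tilde m_i(\varepsilon)$ be the approximation of $|S_i|$ from Lemma 4. By (F1), $\log\tilde m_i/\log\varepsilon$ has a limit in $[0,\infty]$, where $\log0=-\infty$. By Lemma 4, $\log|S_i|/\log\varepsilon$ has the same limit. Thus $\log R/\log\varepsilon$ converges, and its limit is finite because $|S_0|\ge\rho^m$.

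By (8), the upper and lower limits of $\log p_t(\mathcal C_\varepsilon)/\log\varepsilon$ differ by at most $\eta$. Since $\eta$ was arbitrary, a limit $I(c)$ exists. By Step 1 it does not depend on $K$. The bounds on $I$ follow from Step 1 and (5).

Finally, let $c'>c$, with corresponding intensity $t'$. For measures on $\mathcal C_\varepsilon$ we have $\mathcal E_t\le\mathcal E_{t'}\le\varepsilon^{-K(c'-c)}\mathcal E_t$. Hence $0\le I(c')-I(c)\le(2+k/c)(c'-c)$. ∎

*Proof of Theorem 3.* (i) We have $n=(c+o(1))\varepsilon_n^{-1}\log\varepsilon_n^{-1}$. For fixed $\eta\in(0,1)$, the point sets can be coupled so that $\Pi_{(1-\eta)n}\subseteq P_n\subseteq\Pi_{(1+\eta)n}$, except with probability exponentially small in $n$. Lemma 5, monotonicity in the intensity and continuity of $I$ give the first formula. They also give $p_n(\mathcal B_{>\varepsilon_n})=n^{-I(c)+o(1)}$, so the second formula follows from Theorem 2.

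(ii) The maps (3) multiply volumes by $\beta=1$ or $\beta=2^{-d}$, respectively. In both cases a fixed point lies in $T_xB$ with probability at most $\lambda(B)$ when $x$ is uniform.

Let $\pi$ be a finitely supported probability measure on $\mathcal C_\varepsilon$. Choose $A,B\sim\pi$ and uniform $x,y$, all independently, and put $Y=t\beta^{-1}\lambda(T_xA\cap T_yB)$. Then
$$
\mathbb EY\le t\,\mathbb E[\lambda(A)\lambda(B)]\le tK^2\varepsilon^2. \tag{9}
$$
For $\theta\in(0,1]$, form the variables in (4) at intensity $\theta t/\beta$ and put
$$
Z=\int_{[0,1]^d}\sum_B\pi(B)Z_{T_xB}\,dx.
$$
Then $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb Ee^{\theta Y}$. The Cauchy–Schwarz inequality, and for $\theta=1$ Jensen's inequality in $x$, give
$$
p_{\theta t/\beta}(\mathcal B_{>\beta\varepsilon})\ge\frac1{\mathbb Ee^{\theta Y}},\qquad
\mathbb Ee^Y\le\mathcal E_t(\pi). \tag{10}
$$

First let $c<1$, and let $\pi$ be concentrated on one set $B$ of volume $(1+o(1))\varepsilon$. Since $0\le Y\le t\lambda(B)$, convexity and (9) give $\mathbb Ee^Y\le1+\lambda(B)e^{t\lambda(B)}\to1$. By (10) and continuity, $I(c)=0$. Together with $I(c)\ge c-k$, this proves $1\le\alpha\le k$.

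Now let $0<c<c'<\alpha$, and fix $\theta\in(c/c',1)$. Put $\varepsilon=\varepsilon_n/\beta$ and $t=c'\varepsilon^{-1}\log\varepsilon^{-1}$. Since $I(c')=0$, Lemma 5 provides $\pi$ with $\mathcal E_t(\pi)=\varepsilon^{-o(1)}$. For $z\ge0$ we have $e^{\theta z}-1\le z^{1-\theta}e^{\theta z}$. Hölder's inequality, (9) and (10) therefore give
$$
\mathbb Ee^{\theta Y}\le1+(\mathbb EY)^{1-\theta}(\mathbb Ee^Y)^\theta\le1+\varepsilon^{1-\theta-o(1)}.
$$
The intensity $\theta t/\beta$ is asymptotic to $(\theta c'/c)n$, and $\theta c'/c>1$. By (10) and the coupling from (i), there is $\gamma>0$ such that
$$
\mathbb P\big(\operatorname{disp}(P_n,\mathcal B)\le c\log n/n\big)\le n^{-\gamma}
$$
for large $n$. For $c>\alpha$, part (i) gives a bound of the same form for the complementary event.

Apply the Borel–Cantelli lemma along $n_j=\lceil e^{\sqrt j}\,\rceil$. Since $n_{j+1}/n_j\to1$ and the dispersion is nonincreasing in $n$, the almost sure limit is $\alpha$.

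Finally, $U_n(\mathcal B_{>\varepsilon_n})\to0$ for $c>\alpha$ by (i). For $c<\alpha$ we have $U_n(\mathcal B_{>\varepsilon_n})\ge\mathbb P(\operatorname{disp}(P_n,\mathcal B)>\varepsilon_n)\to1$. This proves the claim about $\operatorname{cov}_{\mathcal B}(n)$. ∎

**Remark 3.** We compute $\alpha$ in two examples.

(a) Consider all tubes $\{(x_1,x_2)\mid x_1\in J,\ |x_2-f(x_1)|<r\}$ contained in the unit square, where $J$ is an interval and $f$ is a polynomial of degree at most $D$. We show that $I(c)=\max\{0,c-D-1\}$, so that $\alpha=D+1$. Fix a small $\eta>0$.

For the lower bound on $I$, use intervals of length $h=(1-\eta)^i\ge\varepsilon/2$ that start at multiples of $\eta h$. On each of them, the polynomials with values in $[0,1]$ have an $(\eta\varepsilon/h)$-net of size $O((h/\varepsilon)^{D+1})$ in the maximum norm. Tubes around the net elements form an inner cover of $\mathcal B_{>\varepsilon}$ by $O(\varepsilon^{-D-1}\log\varepsilon^{-1})$ sets of area $(1-O(\eta))\varepsilon$.

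For the upper bound, take $J=[0,1]$ and $2r=(1+\eta)\varepsilon$. Choose $f$ uniformly from a grid of mesh $\varepsilon$ in a small coefficient cube around the constant $1/2$. By (F3), two such tubes overlap in area greater than $\eta\varepsilon$ only if their polynomials differ by $O(\varepsilon)$. So the energy is at most $\varepsilon^{-\eta c}+O(\varepsilon^{D+1-(1+\eta)c})$. Now let $\eta\to0$ in both bounds.

(b) On the circle, consider unions of $r$ disjoint open arcs whose lengths are in fixed proportions $w_1\ge\dots\ge w_r>0$, with $\sum_iw_i=1$. The $r$ largest spacings of $P_n$ are all asymptotic to $\log n/n$ [10]. Hence $\alpha=1/w_1$, and every real number $\alpha\ge1$ arises in this way. A $\delta$-cover of this class has at least a constant times $\delta^{-r}$ members, so (1) cannot give a constant below $r$. Passing from $\delta$-covers to general inner covers is therefore necessary in Theorem 3.

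The last proof encodes an inner set by a short, greedily chosen sequence of cells, in the spirit of the container method [2].

*Proof of Theorem 4.* Put $N=48dn$ and partition the cube into $N^d$ cells of side $1/N$. For a sequence $T$ of at most $n$ cells, complete $T$ to length $n$ by independent uniform cells. Let $F(T)$ be the probability that some test set is disjoint from all $n$ cells. Then $F(\emptyset)\le1/2$, and for $|T|<n$ the value $F(T)$ is the average of $F(T,z)$ over all cells $z$.

For $|T|<n$ let $G(T)$ be the union of the cells $z$ with $F(T,z)<F(T)+1/(2n)$. By Markov's inequality, $\lambda(G(T))\ge1/(2n+1)\ge1/(3n)$.

For each $B\in\mathcal B$ there is a $T$ such that all cells of $G(T)$ meet $B$. Otherwise we could successively choose $n$ cells disjoint from $B$, each raising $F$ by less than $1/(2n)$. The final value would be less than $1$, although it equals $1$ by definition.

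For such a $T$, put $Q=[-1/N,1/N]^d$ and $H=\operatorname{conv}G(T)$. Then $H\subseteq B+Q$, since $B+Q$ is convex. Define the convex set
$$
H(T)=\{x\mid x+2Q\subseteq H\}.
$$
If $x\notin B$, there is $u\ne0$ with $\langle u,x\rangle\ge\sup_{y\in B}\langle u,y\rangle$, and then $x+2Q\not\subseteq B+Q$. Hence $H(T)\subseteq B$.

The set $H(T)$ arises from $H$ in $d$ steps. Each step shortens all chords in one coordinate direction by at most $4/N$. Therefore
$$
\lambda(H(T))\ge\frac1{3n}-\frac{4d}N=\frac1{4n}.
$$
There are at most $N^{dn}$ sequences $T$. Thus $U_m(\mathcal B)\le N^{dn}e^{-m/(4n)}$, which gives the last assertion. ∎

## 3 Conclusion

For every class of finite VC-dimension, the probability of a hole in a Poisson set is determined by pairwise intersection volumes, up to the sharp factor in (2). For the homogeneous semialgebraic families of Theorem 3, the argument behind (1), optimized over inner covers, gives the dispersion of random points with the correct leading constant. For convex test sets it detects every case in which random points give polynomial tractability.

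These results concern independent points. They give no lower bound on the minimal dispersion, which for axis-parallel boxes in fixed dimension has the smaller order $1/n$ [23]. We also have no closed formula for $\alpha$ in general, and we do not know whether the square of $n$ in Theorem 4 is needed.
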